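\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Asymptotically Optimal Delay and Storage Allocation of Stochastic Shared-Cache Networks under Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers a broadcast network with $K$ users, $N\ge K$ files and $\Lambda$ shared caches, whose sizes can be chosen subject to a total budget of $t$ copies of the library. We bound the performance of all zero-error schemes with linear placement. Such schemes may code across files and may use any delivery. The main tool is a converse that holds for arbitrary cache sizes and loads, and whose slack, summed over all caches, is an absolute constant. For a fixed user-to-cache association, it shows that the known topology-aware scheme, given three more copies of the library in the whole network, is at least as fast as every scheme with linear placement. For a random association with arbitrary intensities and at least one expected user per cache, it gives an explicit formula for the optimal average delay up to a factor $1+o(1)$, as the effective number of caches grows. This covers every sequence of such networks in which $t\to\infty$ and no intensity exceeds $1/(2t)$. In this regime the optimal storage allocation is asymptotically unique, and an uncoded placement attains the limit.
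\end{abstract}

\section{Introduction}
Coded caching~\cite{man14} uses the storage of receivers to make one transmission useful to many of them. For equal caches with one user each, the optimal delay is known when the placement is uncoded~\cite{wan20,yu18}, and it is known within a factor of about two in general~\cite{yu19}. Linear coded placements lie between these two cases. Converses that exploit linearity have been obtained for small systems, for example by adding common-information variables to a computer-aided proof~\cite{cao20}.

\subsection{Shared caches with optimized sizes}
In a shared-cache network each cache assists a group of users, and the groups can have very different sizes. The work in~\cite{parrinello20} found the optimal delay for uncoded placements that do not know these sizes. The work in~\cite{parrinello19} showed that the delay can be reduced when the sizes are known and the storage is divided accordingly. That scheme was proved optimal in~\cite{parrinello23} among \emph{regular} placements, which are uncoded and store every bit in the same number of caches. For unequal caches without such a restriction, constant-factor results are available~\cite{wang15}.

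When users join caches at random, the loads fluctuate after the caches have been filled. The work in~\cite{malik21} showed, for equal caches and uncoded placement, that this can increase the average delay by a factor $\Theta(\log\Lambda/\log\log\Lambda)$. Malik, Serbetci and Elia~\cite{malik22}, whose paper is our starting point, proposed to counter the imbalance by adapting the cache sizes to the load statistics. They built a scheme on the expected loads, computed its delay, and observed large numerical gains. The robustness of such designs was also studied in~\cite{parrinello23}. These works leave open how small the average delay can be once the storage is optimized, which allocation achieves it, and whether coded placement changes the answer.

We answer these questions to first order for linear placements, when $N\ge K$, each cache expects at least one user, and the effective number of caches is large. We also replace the regularity assumption of~\cite{parrinello23} by linearity, at a cost of three copies of the library, and we show that some cost is unavoidable. The achievable scheme is a standard decentralized one~\cite{man15,wang15,peter21} with suitably chosen cache sizes. The main novelty is the converse.

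\subsection{Notations}
We write $[z]=\{1,\dots,z\}$ and $(x)_+=\max\{x,0\}$. The $j$th elementary symmetric polynomial is $e_j$. For a subspace $U$ and a vector $\F$, the coset of $U$ that contains $\F$ is $\F+U$.

\section{Network Setting}
We use the model of~\cite{malik22} and allow coded placement. A base station holds a library $\F=(F^1,\dots,F^N)$, where each file has $S$ symbols from a finite field $\mathbb F$. The library is uniform on $\Omega=\mathbb F^{NS}$. Entropies and delays are measured in files. We assume $N\ge K$ throughout.

In the \emph{storage allocation phase}, cache $\lambda\in[\Lambda]$ receives a normalized size $\gamma_\lambda\in[0,1]$, subject to $\sum_\lambda\gamma_\lambda\le t$. In the \emph{placement phase}, it stores the image of $\F$ under a linear map of rank at most $\gamma_\lambda NS$. We call this a \emph{linear placement}. It includes uncoded placement, MDS precoding and linear coding across files. Both phases know the intensities $\mathbf p=[p_1,\dots,p_\Lambda]$.

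Each user then joins cache $\lambda$ with probability $p_\lambda$, independently of the other users. This gives a population vector $\V=[v_1,\dots,v_\Lambda]$ with means $\bar v_\lambda=Kp_\lambda$. In the \emph{delivery phase}, the users make requests $\mathbf d\in[N]^K$, and the base station broadcasts a message $X_{\mathbf d}$. This is an arbitrary function of the library, which may also depend on $\V$. Each user must recover its file without error from $X_{\mathbf d}$, its cache, $\V$ and $\mathbf d$.

\subsection{Problem Definition}
For a given scheme, let $T(\V)$ be the largest message length over all requests. Our measure of performance is the optimal average delay
\[
\overline T^*(t)=\inf\ \E_{\V}[T(\V)],
\]
where the infimum is over all fields, file lengths, allocations, linear placements and deliveries. When the population is fixed and known to be $\V$ in advance, we denote the corresponding infimum by $T^*(t,\V)$.

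\section{Main Results}
We begin with a single population vector. For given cache sizes, define the \emph{deficit} at delay $\theta$ as
\begin{equation}\label{eq:deficit}
D_{\V}(\theta)=\sum_{\lambda\in[\Lambda]}\big(v_\lambda(1-\gamma_\lambda)-\theta\gamma_\lambda\big)_+ .
\end{equation}
Cache $\lambda$ contributes to the deficit exactly when $\gamma_\lambda<v_\lambda/(v_\lambda+\theta)$.

\begin{theorem}\label{th:fixed}
Let $N\ge K$.
\begin{enumerate}
\item[(a)] For every scheme with linear placement, every $\V$, and every $T>0$ with $T(\V)\le T$,
\begin{align}
\sum_{\lambda\in[\Lambda]}\Big(\frac{v_\lambda}{v_\lambda+T}-\gamma_\lambda\Big)_+&\le 2+\frac KN\le3,\label{eq:c1}\\
D_{\V}(T)&\le\Big(4+\frac{2K}N\Big)T\le 6T.\label{eq:c2}
\end{align}
\item[(b)] For all rational cache sizes, a single uncoded placement achieves $T(\V)\le\theta+D_{\V}(\theta)$ for all $\V$ and all $\theta>0$.
\end{enumerate}
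\end{theorem}
\begin{proof}
Part (b) is proved in Section~\ref{sec:scheme}, and part (a) in Section~\ref{sec:converse}.
\end{proof}

Thus the sizes $v_\lambda/(v_\lambda+T)$ suffice for delay $T$, and a linear placement can undercut them by at most three libraries in total, however many caches there are.

We now turn to the random association. As in~\cite{malik22}, where the expected loads are integers, we assume that $\bar v_\lambda\ge1$ once caches of zero intensity are discarded. We do not need integrality. For a target delay $\theta>0$, define the \emph{effective number of caches} $n$ and the level $L$ by
\begin{equation}\label{eq:n}
n=n(\theta)=\sum_{\lambda\in[\Lambda]}\frac{\bar v_\lambda(1+\theta)}{(\bar v_\lambda+\theta)^2},\qquad L=\max\{\ln n,1\}.
\end{equation}
Let the \emph{effective load} $u_\lambda>\bar v_\lambda$ be the solution of
\begin{equation}\label{eq:u}
I_\lambda(u_\lambda)=L,\qquad\text{where } I_\lambda(x)=x\ln\frac{x}{\bar v_\lambda}-x+\bar v_\lambda,
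\end{equation}
and set
\begin{equation}\label{eq:alloc}
\gamma^*_\lambda=\frac{u_\lambda}{u_\lambda+\theta},\qquad t(\theta)=\sum_\lambda\gamma^*_\lambda,\qquad \sigma^2=\sum_\lambda\gamma^*_\lambda(1-\gamma^*_\lambda).
\end{equation}
The function $t(\theta)$ is continuous, with limits $\Lambda$ at $0$ and $0$ at infinity. Hence every budget in $(0,\Lambda)$ equals $t(\theta)$ for some $\theta$.

\begin{theorem}\label{th:avg}
There is an absolute constant $n_0$ with the following property. Suppose that $N\ge K$, that $\bar v_\lambda\ge1$ for all $\lambda$, and that $n(\theta)\ge n_0$. Put $\epsilon=7\ln L/L$. Then the optimal average delay under linear placement satisfies
\begin{equation}\label{eq:avg}
(1-4\epsilon)\,\theta\le\overline T^*\big(t(\theta)\big)\le(1+2\epsilon)\,\theta,
\end{equation}
and the upper bound is achieved by uncoded placement. Moreover, if a scheme with linear placement and budget $t(\theta)$ has average delay at most $(1+\eta)\theta$, where $0\le\eta\le1$, then its cache sizes satisfy
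\begin{equation}\label{eq:unique}
\sum_\lambda|\gamma_\lambda-\gamma^*_\lambda|\le2(\eta+7\epsilon)\sigma^2\le 2(\eta+7\epsilon)\,t(\theta).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:avg}.
\end{proof}

\begin{remark}[Range of the formula]
The error $\epsilon$ vanishes as $n\to\infty$, uniformly in $K$, $\Lambda$ and $\mathbf p$. This happens whenever $t=t(\theta)\to\infty$ and $\max_\lambda p_\lambda\le1/(2t)$. Indeed,
\[
t\ge\sum_\lambda\frac{\bar v_\lambda}{\bar v_\lambda+\theta}\ge\frac{K}{K/(2t)+\theta}
\]
gives $\theta\ge K/(2t)\ge\max_\lambda\bar v_\lambda$. For $c=\max\{L,e^2\}$ we have $I_\lambda(c\bar v_\lambda)\ge c\ge L$, so $u_\lambda\le c\bar v_\lambda$. It follows that $t/(2c)\le n\le t$, and hence $L\sim\ln t$.
\end{remark}

\begin{remark}[Shape of the allocation]
If $\bar v_\lambda/L\to\infty$, then $u_\lambda\sim\bar v_\lambda$, so the expected load used in~\cite{malik22} is the right statistic. If $\bar v_\lambda/L\to0$, then $u_\lambda\sim L/\ln(L/\bar v_\lambda)$, which is much larger than the mean. For uniform intensities, \eqref{eq:avg} reads $\overline T^*(t)\sim u_1(\Lambda-t)/t$. For example, if $K=\Lambda$, $t\le\Lambda/2$ and $t\to\infty$, then
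\[
\overline T^*(t)\sim\frac{\Lambda-t}{t}\cdot\frac{\ln t}{\ln\ln t}.
\]
So the penalty found in~\cite{malik21} survives both storage optimization and linear coding.
\end{remark}

Finally, consider a fixed association with all $v_\lambda\ge1$. For integer $t$, the schemes of~\cite{parrinello19} and~\cite[Corollary~1]{malik22} achieve the delay $c_t=e_{t+1}(\V)/e_t(\V)$, where we set $c_t=0$ for $t\ge\Lambda$.

\begin{corollary}\label{co:fixed}
For $N\ge K$, every fixed association and every integer $t\ge0$, the optimal delay under linear placement satisfies
\[
c_{t+3}\le T^*(t,\V)\le c_t .
\]
\end{corollary}
\begin{proof}
Only the lower bound needs proof, and we may assume that $s=t+3<\Lambda$. Let $e_j^\lambda$ denote $e_j$ evaluated without $v_\lambda$, so that $e_j=e_j^\lambda+v_\lambda e_{j-1}^\lambda$. Newton's inequalities give $e_{s+1}^\lambda e_{s-1}^\lambda\le(e_s^\lambda)^2$, and hence $c_se_{s-1}^\lambda\le e_s^\lambda$. Therefore
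\[
s=\sum_\lambda\frac{v_\lambda e_{s-1}^\lambda}{e_s^\lambda+v_\lambda e_{s-1}^\lambda}\le\sum_\lambda\frac{v_\lambda}{v_\lambda+c_s}.
\]
If $T(\V)\le T$ for some $0<T<c_s$, then $\sum_\lambda v_\lambda/(v_\lambda+T)>t+3$. This contradicts~\eqref{eq:c1}.
\end{proof}

The example in Section~\ref{sec:scheme} shows that the lower bound cannot be raised to $c_t$, even for uncoded placement.

\section{Placement and Delivery}\label{sec:scheme}
We prove Theorem~\ref{th:fixed}(b). The scheme is the deterministic form of decentralized caching~\cite{man15}, with the zero padding used for unequal and shared caches~\cite{wang15,peter21}.

\subsection{Content Placement}
Split each file $F^i$ into subfiles $F^i_\tau$, $\tau\subseteq[\Lambda]$, of sizes
\[
x_\tau=\prod_{\lambda\in\tau}\gamma_\lambda\prod_{\lambda\notin\tau}(1-\gamma_\lambda).
\]
Cache $\lambda$ stores all subfiles with $\tau\ni\lambda$. These form a fraction $\gamma_\lambda$ of the library.

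\subsection{Content Delivery}
Take a nonempty $Q\subseteq[\Lambda]$. For each $\lambda\in Q$, concatenate the subfiles with label $Q\setminus\{\lambda\}$ that are requested by the users of cache $\lambda$. Pad these $|Q|$ strings with zeros to a common length and send their XOR. Each cache in $Q$ holds all the strings except its own, so every user can decode. The delay is
\[
T(\V)=\sum_{Q\ne\emptyset}\max_{\lambda\in Q}v_\lambda x_{Q\setminus\{\lambda\}}
\le\theta\sum_Qx_Q+\sum_\lambda\sum_{Q\ni\lambda}\big(v_\lambda x_{Q\setminus\{\lambda\}}-\theta x_Q\big)_+
=\theta+D_{\V}(\theta).
\]
In the last step, the factors that belong to caches other than $\lambda$ sum to one over $Q\ni\lambda$. This proves part (b).

\textbf{Example (an irregular placement can beat $c_t$):} Take integers $j\ge3$ and $i\ge1$. There are $m=ji+j-1$ large caches with $v=(j-2)i$ users each, and one small cache with one user. Store a fraction $(j-2)/(j-1)$ of each file in all the large caches. Store the remainder in the small cache, and also in the large caches by the placement of~\cite{man14} with redundancy $m-j$. The budget is
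\[
t=\frac{m(j-2)+(m-j+1)}{j-1}=m-1.
\]
The users of the large caches are served by $v$ rounds of the delivery of~\cite{man14}, of total length
\[
\frac{v}{j-1}\cdot\frac{j}{m-j+1}=\frac{j-2}{j-1}.
\]
The small cache can compute this message, and the large caches hold everything that the last user is missing. One XOR of these two strings therefore serves all users, with delay $(j-2)/(j-1)<1$. In contrast,
\[
c_{m-1}=\frac{v(v+m)}{mv+\binom m2}\longrightarrow\frac43\qquad\text{as } i,j\to\infty.
\]

\section{Converse for Linear Placement}\label{sec:converse}
We prove Theorem~\ref{th:fixed}(a). The usual converse reveals caches and requested files one after another~\cite{wan20,yu19}. With coded caches, this can expose the whole library after a few steps. We instead track how the entropy of the broadcast is distributed over the subspaces of $\Omega$. Removing an undersized cache must make this distribution more uneven, and a convex potential measures the change. Averaging over the choice of the removed cache then gives a bound that is independent of the number of caches and of their loads.

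Fix the scheme, $\V$ and $T$. For a subspace $U\subseteq\Omega$, put $\mu(U)=\dim U/(NS)$. Let $U_\lambda$ be the kernel of the map stored in cache $\lambda$, so that $\mu(U_\lambda)\ge1-\gamma_\lambda$. Define
\[
\tilde\gamma_\lambda=\gamma_\lambda+\frac{\min\{v_\lambda,T\}}N .
\]

\subsection{The Entropy Profile of the Broadcast}
Let $\A$ be a set of caches that each have at least one user. Fix the requests of all users outside $\A$. Let each cache $k\in\A$ independently request a uniformly random tuple of $v_k$ distinct files. We call any function of the form
\[
g(U)=\E_{\mathbf d}\,H(X_{\mathbf d}\mid\F+U)
\]
an \emph{$\A$-function}. It is nondecreasing in $U$, with $g(0)=0$ and $g(\Omega)\le T$.

Let $G$ be the largest convex function on $[0,1]$ such that $G(\mu(U))\le g(U)$ for all $U$. Its derivative $\rho_g$ is a nonnegative, nondecreasing step function with $\int_0^1\rho_g\le T$. The next lemma shows that the vertices of $G$ come from a chain of subspaces. This is the standard argument behind Harder--Narasimhan filtrations and principal partitions~\cite{grayson84,fujishige05}.

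\begin{lemma}\label{le:chain}
Every $\A$-function satisfies $g(U)+g(U')\ge g(U+U')+g(U\cap U')$. Moreover, there are subspaces $0=E_0\subset E_1\subset\dots\subset E_\nu=\Omega$ such that the points $(\mu(E_j),g(E_j))$ are the vertices of $G$.
\end{lemma}
\begin{proof}
Let $Y=\F+U$, $Y'=\F+U'$ and $C=\F+(U+U')$. Then $C$ is a function of each of $Y$ and $Y'$, and $(Y,Y')$ is equivalent to $\F+(U\cap U')$. Counting dimensions gives $I(Y;Y'|C)=0$. Hence, for any $X$,
\[
H(X|C)-H(X|Y)=I(X;Y|C)\le I(X,Y';Y|C)=H(X|Y')-H(X|Y,Y').
\]
Averaging over the requests proves submodularity.

Choose any subspace $E_j$ that attains the $j$th vertex, and a supporting slope $\alpha_j$ at that vertex, with $\alpha_0<\dots<\alpha_\nu$. Then $E_j$ minimizes $f_j=g-\alpha_j\mu$. For $i<j$, submodularity gives
\[
f_i(E_i)+f_j(E_j)\ge f_i(E_i\cap E_j)+f_j(E_i+E_j)+(\alpha_j-\alpha_i)\big(\mu(E_i)-\mu(E_i\cap E_j)\big).
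\]
By minimality the last term is zero, so $E_i\subseteq E_j$.
\end{proof}

Now take $k\in\A$, and let $a$ be the tuple requested at cache $k$. Fixing $a$ turns $g$ into an $(\A\setminus k)$-function $g_a$, and $g=\E_ag_a$. Let $U^a$ consist of the vectors of $U_k$ that vanish on the files in $a$.

\begin{lemma}\label{le:decode}
We have $\mu(U^a)\ge1-\tilde\gamma_k$ and $v_k(1-\gamma_k)\le T(\V)$. For every subspace $E$,
\begin{equation}\label{eq:decode}
\E_a\,g_a(E\cap U^a)\le g(E)-v_k\,\E_a\,\mu(E\cap U^a).
\end{equation}
\end{lemma}
\begin{proof}
Put $U=E\cap U_k$, and let $F^a$ denote the files in $a$. By linearity,
\[
H(F^a|\F+U)=N\big(\mu(U)-\mu(E\cap U^a)\big).
\]
The coset $\F+U$ determines the content of cache $k$, so together with $X_{\mathbf d}$ it determines $F^a$. The pair $(\F+U,F^a)$ is equivalent to $\F+(E\cap U^a)$. The chain rule therefore gives
\[
T(\V)\ge g_a(E)\ge g_a(U)=H(F^a|\F+U)+g_a(E\cap U^a).
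\]
Han's inequality~\cite{han78} states that a uniformly random $v$-subset of $N$ random variables has, on average, at least a fraction $v/N$ of their joint entropy. Thus $\E_aH(F^a|\F+U)\ge v_k\mu(U)$. Since $U\supseteq E\cap U^a$, this proves~\eqref{eq:decode}.

Taking $E=\Omega$ gives $v_k(1-\gamma_k)\le T(\V)$. It also gives $H(F^a|\F+U_k)\le\min\{v_k,T\}$, which yields the bound on $\mu(U^a)$.
\end{proof}

\subsection{A Scalar Inequality}
Fix weights $\omega_j>0$. For $\rho\ge0$ and $j\in\A$, define
\begin{gather*}
P_j(\rho)=\frac{v_j}{v_j+\rho},\qquad r_j(\rho)=\frac{\omega_j\rho}{v_j+\rho},\qquad m_{\A}(\rho)=\sum_{j\in\A}\omega_jP_j(\rho),\\
b_j(\rho)=\frac{\omega_jv_j}{(v_j+\rho)^3},\qquad \beta_j(\rho)=\frac{b_j(\rho)}{\sum_{i\in\A}b_i(\rho)}.
\end{gather*}
Fix $k\in\A$, and write $v=v_k$, $s=3\omega_k$ and $m=m_{\A\setminus k}$. For $y\ge0$, let
\[
\Phi(y)=\inf_{\rho\ge0}\,\{m(\rho)+y\rho\}.
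\]
The function $\Phi$ is continuous, concave and nondecreasing. It satisfies $\Phi(0)=0$, and it is constant for $y\ge-m'(0)$. Also
\begin{equation}\label{eq:fenchel}
\Phi(y)-y\rho\le m(\rho),\quad\text{with equality at } y=-m'(\rho).
\end{equation}
Finally, put
\begin{align*}
J(\rho,q,y,z)&=q\big[\Phi(y)+v(y-z)\big]+(1-q)\big[\Phi(z)+s\big]-y\rho,\\
\ell(\rho)&=m(\rho)+sP_k(\rho)-4\beta_k(\rho)r_k(\rho).
\end{align*}
The error term in $\ell$ carries the factor $\beta_k$, and these factors sum to one over $k$. This is the source of the absolute constants in Theorem~\ref{th:fixed}.

\begin{lemma}\label{le:scalar}
For all $\rho\ge0$ and $q\in[0,1]$, we have $\sup_{y\ge z\ge0}J(\rho,q,y,z)\ge\ell(\rho)$.
\end{lemma}
\begin{proof}
We omit the argument $\rho$, and write $\bar q=1-q$ and $\delta=P_k-\bar q$. If $\delta\le0$, take $y=z=-m'(\rho)$, which gives $J=m+s\bar q\ge\ell$. If $qv>\rho$, take $z=0$ and let $y\to\infty$, which gives $J\to\infty$.

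It remains to treat $\delta>0$ and $qv\le\rho$. Then $q>0$ and $\rho>0$. Set
\[
\rho_-=\frac\rho q-v\in[0,\rho),\qquad \rho_+=\frac{qv}{\bar q}\in(\rho,\infty].
\]
Take $y=-m'(\rho_-)$ and $z=-m'(\rho_+)$, where $m$ and $m'$ vanish at infinity. Then $y\ge z\ge0$, and~\eqref{eq:fenchel} gives
\[
J=m+\Gamma+sP_k-s\delta,\qquad\text{where } \Gamma=q\,m(\rho_-)+\bar q\,m(\rho_+)-m(\rho).
\]
With $x=\omega_k\delta$, we must show that
\begin{equation}\label{eq:goal}
\Gamma\ge3x-4\beta_kr_k.
\end{equation}

For $j\in\A\setminus k$, let $\xi_j=q(v_j+\rho_-)/(v_j+\rho)\in(0,1)$. Direct substitution gives
\[
1-\xi_j=\frac{\bar qv_j+qv}{v_j+\rho},\qquad q-\xi_j=\frac{(v+\rho)\delta}{v_j+\rho},
\]
and
\[
qP_j(\rho_-)+\bar qP_j(\rho_+)=P_j\Big(\frac{q^2}{\xi_j}+\frac{\bar q^2}{1-\xi_j}\Big)=P_j\Big(1+\frac{(q-\xi_j)^2}{\xi_j(1-\xi_j)}\Big).
\]
Hence
\begin{equation}\label{eq:Gamma}
\Gamma=(v+\rho)^2\delta^2\sum_{j\in\A\setminus k}\frac{b_j}{\xi_j(1-\xi_j)}.
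\end{equation}

Let $\zeta=\min\{v/\rho,\rho/v\}\in(0,1]$. We have $\xi_j\le q\le\rho/v$. Since $\bar q<P_k\le v/\rho$, we also have $1-\xi_j\le\max\{\bar q,qv/\rho\}\le v/\rho$. Thus $\xi_j(1-\xi_j)$ is at most $\zeta(1-\zeta)$ when $\zeta\le1/2$, and it is always at most $1/4$. Using $(1-\zeta)(1+\zeta)^2\le5/4$, we obtain
\begin{equation}\label{eq:B}
\xi_j(1-\xi_j)\le\frac{B\zeta}{(1+\zeta)^2}=\frac{Bv\rho}{(v+\rho)^2},\qquad
B=\begin{cases}5/4,&\zeta\le1/2,\\[1mm] 1+\dfrac{(1-\zeta)^2}{4\zeta},&\zeta>1/2.\end{cases}
\end{equation}
In both cases
\begin{equation}\label{eq:disc}
\zeta+3B\le4\sqrt B .
\end{equation}
In the first case this follows from $4.25<2\sqrt5$. In the second, $3(1-\zeta)\le4\zeta$ gives $\zeta+3B\le4$, while $B\ge1$.

Next, $x/r_k=\delta/(1-P_k)\le\zeta$. Indeed, $\delta\le P_k$ gives the bound $v/\rho$, and $\delta=q-(1-P_k)\le\rho/v-(1-P_k)$ gives the bound $\rho/v$. Put $\chi=x/(\beta_kr_k)$. Since $\sum_{j\ne k}b_j=(1/\beta_k-1)b_k$, equations~\eqref{eq:Gamma} and~\eqref{eq:B} yield
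\[
\Gamma\ge\Big(\frac1{\beta_k}-1\Big)\frac{x^2}{Br_k}\ge\frac{\beta_kr_k}{B}\,(\chi^2-\zeta\chi)\ge\beta_kr_k(3\chi-4).
\]
The last step holds because $\chi^2-(\zeta+3B)\chi+4B\ge0$ by~\eqref{eq:disc}. This is~\eqref{eq:goal}.
\end{proof}

\subsection{Removing One Cache}
\begin{lemma}\label{le:step}
For every $\A$-function $g$ and every $k\in\A$,
\[
\E_a\int_0^1m(\rho_{g_a})\ \ge\ \int_0^1\ell(\rho_g)-s\tilde\gamma_k .
\]
\end{lemma}
\begin{proof}
Take the chain $(E_j)$ of $g$ from Lemma~\ref{le:chain}. It does not depend on $a$. Let $\rho_1<\dots<\rho_\nu$ be the slopes of $G$, and let $\mu_j=\mu(E_j)-\mu(E_{j-1})$, so that $g(E_j)=\sum_{i\le j}\mu_i\rho_i$.

\emph{Step 1: monotone multipliers.} Define
\[
\Psi(y)=\max_{0\le z\le y}\min\{\Phi(y)+v(y-z),\ \Phi(z)+s\}.
\]
The first entry of the minimum decreases in $z$, and the second is nondecreasing. The maximum is therefore attained at the smallest $z\ge0$ with $\Phi(z)+vz\ge\Phi(y)+vy-s$. This point $z(y)$ is nondecreasing in $y$. The difference $y-z(y)$ is the largest $h\in[0,y]$ with $vh+\Phi(y)-\Phi(y-h)\le s$. By concavity of $\Phi$, it is also nondecreasing in $y$.

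The function $\Psi$ is continuous and eventually constant, so $\Psi(y)-y\rho_j$ has a maximizer $y_j$. Since the slopes increase strictly, $y_1\ge\dots\ge y_\nu$. Hence $z_j=z(y_j)$ and $h_j=y_j-z_j$ are nonnegative and nonincreasing in $j$.

The function $J$ is continuous, affine in $q$ on the compact interval $[0,1]$, and concave in $(y,z)$. The minimax theorem~\cite{sion58} and Lemma~\ref{le:scalar} give
\[
\Psi(y_j)-y_j\rho_j=\sup_{y\ge z\ge0}\min_qJ(\rho_j,q,y,z)=\min_q\sup_{y\ge z\ge0}J(\rho_j,q,y,z)\ge\ell(\rho_j).
\]
In other words,
\begin{equation}\label{eq:allq}
J(\rho_j,q,y_j,z_j)\ge\ell(\rho_j)\qquad\text{for all } q\in[0,1].
\end{equation}

\emph{Step 2: a weighted basis.} Fix $a$, and build a basis of $\Omega$ in $\nu$ layers. In layer $j$, first extend the basis of $E_{j-1}\cap U^a$ to one of $E_j\cap U^a$. The new vectors are independent modulo $E_{j-1}$. Then add vectors to complete a basis of $E_j$. In this way, every $E_j$ and every $E_j\cap U^a$ is spanned by basis vectors.

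Let $q_j$ be the fraction of layer $j$ that lies in $U^a$, averaged over $a$. Lemma~\ref{le:decode} gives $\sum_j\mu_j(1-q_j)\le\tilde\gamma_k$. Give a vector of layer $j$ the weight $y_j$ if it lies in $U^a$, and the weight $z_j$ otherwise. With $y_{\nu+1}=z_{\nu+1}=h_{\nu+1}=0$, this weight function on the basis is
\[
w=\sum_j(z_j-z_{j+1})\mathbf 1_{E_j}+\sum_j(h_j-h_{j+1})\mathbf 1_{E_j\cap U^a},
\]
and all the coefficients are nonnegative.

By Lemma~\ref{le:chain}, the function $f(\mathcal S)=g_a(\operatorname{span}\mathcal S)$ is submodular on subsets of the basis, and $f(\emptyset)=0$. Its Lov\'asz extension $\hat f(w)=\int_0^\infty f(\{w>\alpha\})\,d\alpha$ is therefore convex and positively homogeneous~\cite{lovasz83}. Thus
\[
\hat f(w)\le\sum_j(z_j-z_{j+1})g_a(E_j)+\sum_j(h_j-h_{j+1})g_a(E_j\cap U^a).
\]
Averaging over $a$, applying~\eqref{eq:decode} and summing by parts, we get
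\begin{equation}\label{eq:lov}
\E_a\hat f(w)\le\sum_j\mu_j\,(y_j\rho_j-vh_jq_j).
\end{equation}

\emph{Step 3: comparison with the new slopes.} Let $w^\downarrow$ be the nonincreasing rearrangement of $w$ on $[0,1]$, where each basis vector has length $1/(NS)$. Since $g_a(U)\ge\int_0^{\mu(U)}\rho_{g_a}$ for every $U$, we have $\hat f(w)\ge\int_0^1w^\downarrow\rho_{g_a}$. By~\eqref{eq:fenchel},
\[
\int_0^1m(\rho_{g_a})\ge\int_0^1\Phi(w^\downarrow)-\hat f(w).
\]
The first term on the right has mean $\sum_j\mu_j[q_j\Phi(y_j)+(1-q_j)\Phi(z_j)]$. With~\eqref{eq:lov} and~\eqref{eq:allq}, this gives
\[
\E_a\int_0^1m(\rho_{g_a})\ge\sum_j\mu_j\big[J(\rho_j,q_j,y_j,z_j)-s(1-q_j)\big]\ge\sum_j\mu_j\ell(\rho_j)-s\tilde\gamma_k.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}
Suppose that $R$ is a nonnegative, nondecreasing affine function on $[0,\infty)$ with $r_j\le R$ for all $j$. For an $\A$-function $g$, put
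\[
\Delta_k=\omega_k\Big(\int_0^1P_k(\rho_g)-\tilde\gamma_k\Big),\qquad \Delta(\A,g)=\sum_{k\in\A}\Delta_k .
\]
We claim that $\Delta(\A,g)\le2R(T)$, and we use induction on $|\A|$. The claim is trivial for the empty set. For each $k\in\A$, the induction hypothesis and Lemma~\ref{le:step} give
\[
2R(T)\ge\E_a\Delta(\A\setminus k,g_a)\ge\Delta(\A,g)-\Delta_k+3\Delta_k-4\int_0^1\beta_k(\rho_g)R(\rho_g).
\]
We sum over $k$, using $\sum_k\beta_k=1$ and $\int_0^1R(\rho_g)\le R(T)$. The result is
\[
2|\A|R(T)\ge(|\A|+2)\,\Delta(\A,g)-4R(T),
\]
which proves the claim.

Each $P_k$ is convex and decreasing, so $\int_0^1P_k(\rho_g)\ge P_k(T)$. Taking for $\A$ the set of caches with $v_\lambda/(v_\lambda+T)>\tilde\gamma_\lambda$, we conclude that
\[
\sum_\lambda\omega_\lambda\Big(\frac{v_\lambda}{v_\lambda+T}-\gamma_\lambda\Big)_+\le2R(T)+\frac1N\sum_\lambda\omega_\lambda\min\{v_\lambda,T\}.
\]
The choice $\omega_\lambda=1$, $R=1$ gives~\eqref{eq:c1}. The choice $\omega_\lambda=v_\lambda+T$, $R(\rho)=T+\rho$ gives~\eqref{eq:c2}, because $(v+T)\min\{v,T\}\le2Tv$. This proves Theorem~\ref{th:fixed}(a).

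\section{Optimal Average Delay}\label{sec:avg}
We prove Theorem~\ref{th:avg}. Throughout, $n$ exceeds a sufficiently large absolute constant. In particular $L=\ln n$, $n^\epsilon=L^7$, and $\epsilon$ is small. Each term of~\eqref{eq:n} is at most one, so $K\ge\Lambda\ge n$.

\subsection{Load Statistics}
\begin{lemma}\label{le:tails}
For every $\lambda$, we have $u_\lambda\le L\bar v_\lambda$, and
\[
\E\big(v_\lambda-(1+\epsilon)u_\lambda\big)_+\le\frac{\epsilon}{n},\qquad
\Pr\big(v_\lambda\ge(1-\epsilon)u_\lambda\big)\ge\frac{L^3}{n}.
\]
\end{lemma}
\begin{proof}
We drop the index $\lambda$. The function $I$ is convex and increasing on $[\bar v,\infty)$, with $I(\bar v)=0$. Since $I(L\bar v)\ge L$, we have $u\le L\bar v$.

For the expectation, put $\alpha=\ln((1+\epsilon)u/\bar v)\ge\epsilon/2$. We use $(y)_+\le e^{\alpha y}/(e\alpha)$ and $\E e^{\alpha v}\le\exp(\bar v(e^\alpha-1))$. Convexity gives $I((1+\epsilon)u)\ge(1+\epsilon)L$, so
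\[
\E\big(v-(1+\epsilon)u\big)_+\le\frac{e^{-I((1+\epsilon)u)}}{e\alpha}\le\frac1{\epsilon L^7n}\le\frac\epsilon n.
\]

For the probability, suppose first that $\bar v\ge L^3$. The bound $I((1+y)\bar v)\ge\bar vy^2/3$ for $0\le y\le1$ gives $u\le(1+2/L)\bar v$. Hence $(1-\epsilon)u\le(1-1/L)\bar v$. By Chebyshev's inequality, the probability is at least $1-1/L\ge L^3/n$.

Now suppose that $\bar v<L^3$. Let $x=\max\{(1-\epsilon)u,\bar v\}$ and $k=\lceil x\rceil$, so that $k\le(L+1)\bar v\le2L^4$. Convexity gives $I(x)\le(1-\epsilon)L$. Since $I'(k)\le\ln(L+1)$, it follows that $I(k)\le(1-\epsilon)L+\ln(L+1)$. Because $K\ge e^L$, both $k^2/K$ and $\bar v^2/K$ are uniformly small. Using $k!\le e\sqrt k\,(k/e)^k$, we obtain
\[
\Pr(v=k)\ge\Big(1-\frac kK\Big)^k\Big(1-\frac{\bar v}K\Big)^K\frac{\bar v^k}{k!}
\ge\frac{e^{-\bar v}\bar v^k}{2\,k!}\ge\frac{e^{-I(k)}}{2e\sqrt k}\ge\frac{n^{\epsilon-1}}{L^4}=\frac{L^3}n.\qedhere
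\]
\end{proof}

From $1\le\bar v_\lambda\le u_\lambda\le L\bar v_\lambda$ we also obtain
\begin{equation}\label{eq:nbounds}
\sum_\lambda\frac1{u_\lambda+\theta}\le n,\qquad
\sigma^2\ge\sum_\lambda\frac{\bar v_\lambda}{u_\lambda}\cdot\frac{\bar v_\lambda\theta}{(\bar v_\lambda+\theta)^2}\ge\frac{n\theta}{L(1+\theta)}.
\end{equation}

\subsection{Achievability}
Apply Theorem~\ref{th:fixed}(b) at delay $(1+\epsilon)\theta$, with rational sizes that approach $\gamma^*_\lambda$ from below. Lemma~\ref{le:tails} and~\eqref{eq:nbounds} give
\[
\overline T^*(t(\theta))\le(1+\epsilon)\theta+\sum_\lambda\frac{\theta}{u_\lambda+\theta}\,\E\big(v_\lambda-(1+\epsilon)u_\lambda\big)_+\le(1+2\epsilon)\theta.
\]

\subsection{Converse and Uniqueness}
\begin{lemma}\label{le:need}
Suppose that a scheme with linear placement has sizes $\gamma_\lambda$ and average delay at most $\kappa\theta$, where $0<\kappa\le2$. Put $\theta_2=\kappa\theta/(1-\epsilon)^2$. Then
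\[
\sum_\lambda\delta_\lambda\le\epsilon\sigma^2,\qquad\text{where } \delta_\lambda=\Big(\frac{u_\lambda}{u_\lambda+\theta_2}-\gamma_\lambda\Big)_+ .
\]
\end{lemma}
\begin{proof}
Put $\theta_1=\kappa\theta/(1-\epsilon)\le3\theta$. Let $\mathcal E_\lambda$ be the event $v_\lambda\ge(1-\epsilon)u_\lambda$, and define
\[
Y=\frac{1+\theta}\theta\sum_\lambda\delta_\lambda\mathbf 1_{\mathcal E_\lambda}.
\]
On $\mathcal E_\lambda$ we have $v_\lambda\ge1$ and $v_\lambda/(v_\lambda+\theta_1)\ge u_\lambda/(u_\lambda+\theta_2)$. Hence
\[
D_{\V}(\theta_1)\ge(1+\theta_1)\sum_\lambda\delta_\lambda\mathbf 1_{\mathcal E_\lambda}\ge\theta_1Y/3.
\]
By~\eqref{eq:c2}, the event $T(\V)\le\theta_1$ implies $Y\le18$. Markov's inequality for $T(\V)$ then gives $\Pr(Y\le18)\ge\epsilon$.

Averaging the bound $v_\lambda(1-\gamma_\lambda)\le T(\V)$ of Lemma~\ref{le:decode} over $\V$ gives $\delta_\lambda\le1-\gamma_\lambda\le\min\{1,2\theta\}$. Every coefficient in $Y$ is therefore at most $3$. The events $\mathcal E_\lambda$ have nonpositive pairwise covariances, since given $v_\lambda$, any other load is binomial with $K-v_\lambda$ trials and a fixed success probability. Thus $\operatorname{Var}Y\le3\,\E Y$.

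If $\E Y\ge36$, Chebyshev's inequality gives $\epsilon\le\Pr(Y\le18)\le12/\E Y$. So $\E Y\le12/\epsilon$ in all cases. Lemma~\ref{le:tails} and~\eqref{eq:nbounds} now yield
\[
\sum_\lambda\delta_\lambda\le\frac{12}{\epsilon L^3}\cdot\frac{n\theta}{1+\theta}\le\frac{12\,\sigma^2}{\epsilon L^2}\le\epsilon\sigma^2.\qedhere
\]
\end{proof}

Consider a scheme with $\sum_\lambda\gamma_\lambda\le t(\theta)$. Suppose that its average delay is at most $\kappa\theta$, with $\kappa=(1-\epsilon)^2(1-2\epsilon)\ge1-4\epsilon$. Then $\theta_2=(1-2\epsilon)\theta$, and
\[
\sum_\lambda\delta_\lambda\ge\sum_\lambda\Big(\frac{u_\lambda}{u_\lambda+\theta_2}-\gamma^*_\lambda\Big)\ge2\epsilon\sigma^2.
\]
This contradicts Lemma~\ref{le:need}, and proves the lower bound in~\eqref{eq:avg}.

For~\eqref{eq:unique}, take $\kappa=1+\eta$, so that $0\le\theta_2/\theta-1\le\eta+6\epsilon$. Then
\[
\gamma^*_\lambda-\frac{u_\lambda}{u_\lambda+\theta_2}\le(\eta+6\epsilon)\,\gamma^*_\lambda(1-\gamma^*_\lambda),
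\]
and Lemma~\ref{le:need} gives $\sum_\lambda(\gamma^*_\lambda-\gamma_\lambda)_+\le(\eta+7\epsilon)\sigma^2$. By the budget constraint, $\sum_\lambda(\gamma_\lambda-\gamma^*_\lambda)_+$ is no larger than this sum. This completes the proof of Theorem~\ref{th:avg}.

\section{Conclusion}
For $N\ge K$ and linear placement, the storage that a shared-cache network with known loads needs for a given delay is determined to within three copies of the library. When the loads are random with means at least one, the optimal average delay and the optimal allocation are determined to first order as the effective number of caches grows. They are obtained by replacing each mean load with the effective load~\eqref{eq:u}, and linear coding of the caches brings no first-order gain. The converse uses linearity in an essential way and does not cover nonlinear placements. We have also not treated caches that are usually empty, or the smallest subpacketization with which these limits can be approached.

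\end{document}
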